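\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tq}{\tilde{q}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Can ordinal peer grading calibrate itself?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ordinal peer grading, students rank small bundles of exam papers and an aggregation rule merges their rankings. The best type-ordering aggregation rule depends on the noise matrix of the graders, which has so far been measured in separate field experiments, on papers whose correct order is known. We show that the exam itself contains this information. If graders are better than random on average, two reviews per paper determine the noise matrix. No ground truth, parametric model, or condition on the rank of the matrix is needed. An exam with $n$ students yields the matrix with error $\bigO(n^{-1/2})$, the same order as a field experiment with $n$ participants, and yields an exactly optimal type-ordering rule except with exponentially small probability. For invertible noise matrices, we give an explicit algorithm that uses only linear algebra. Two reviews also determine the whole joint distribution of a student's standing in the class and the errors she makes as a grader. Our results rely on chains of overlapping bundles. In contrast, the distribution of types does not in general determine an optimal rule, however many reviews each paper gets.
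\end{abstract}

\section{Introduction}\label{sec:intro}
A course with tens of thousands of students cannot hire enough staff to read their essays and proofs. Peer grading passes this work to the students. In its \emph{ordinal} form, each student sorts a bundle of $k$ exam papers from best to worst, and these short rankings are merged into a ranking of the class \citep{RJ14,CKV15}. Students make mistakes, and a good way of merging should take into account which mistakes they tend to make.

\citet{CKV16} turned this idea into an optimization problem. They describe the graders by a \emph{noise matrix}, whose entry $(i,j)$ is the probability that the $j$-th best paper of a bundle is put at position $i$. They call the multiset of positions that a paper receives its \emph{type}, and study the rules that sort the papers by a fixed ordering of the types. Given the noise matrix and a performance objective, their framework finds the optimal such rule. To obtain the matrix, they ran field experiments. For one of them, they composed $1536$ artificial exam papers, formed bundles whose correct order was beyond dispute, and asked their students to rank these. Such a measurement needs an expert, it has to be repeated for a new course or audience, and it observes the graders on papers other than the real ones.

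We ask whether the field experiment is necessary. Can the noise matrix be read off the rankings submitted in the exam, when the correct order is not known for a single pair of papers?

There are reasons to expect that it cannot. Each paper gets a constant number of reviews, so the ground truth remains uncertain however large the class is, and we cannot count mistakes against it. The corresponding question for classification has been studied since \citet{DS79}, mostly through the uniqueness theorem of \citet{K77}; see \citet{AMR09}. There, three independent and identically distributed labels per item identify a confusion matrix of full rank, and two do not \citep{LCZ23}. Methods that use pairs of labels need additional structure, such as nearly error-free annotators \citep{IFKH19}. Our hidden variable, the standing of a paper in the class, ranges over a continuum while a position takes only $k$ values, so the usual full-rank condition cannot even hold.

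The work we know of that estimates grading noise from the grades themselves assumes a parametric form for it. \citet{PHC+13} fit Gaussian biases and reliabilities to cardinal scores. \citet{RJ14} fit a reliability parameter for each grader in the Mallows model and its relatives. The closest guarantee is due to \citet{MWR18}. They consider pairwise comparisons that are flipped with a fixed unknown probability, which is the case $k=2$ of our question, and estimate this probability within a sorting algorithm that uses $\Omega(n\log n)$ comparisons of $n$ items.

We answer the question for every bundle size and every noise matrix under which the reported positions are positively correlated with the correct ones. Some assumption of this kind is unavoidable, as the rankings cannot tell good graders from graders who sort backwards. We prove that \emph{two} reviews per paper determine the matrix, \emph{whatever its rank}. In an exam with $n$ students the estimation error is $\bigO(n^{-1/2})$, which is best possible even when the ground truth is known. The constant depends only on $k$ and on a lower bound for the correlation. The resulting type-ordering rule is exactly optimal with probability $1-e^{-\Omega(n)}$. For invertible matrices, which include the four used by \citet{CKV16}, we give a three-step algorithm. Their field experiments also recorded how grading errors relate to success in the exam, and we show that this joint distribution is determined too. Finally, we construct two populations with the same distribution of types and no common optimal rule. So, although types are all that a type-ordering rule looks at, their frequencies are not enough for choosing one.

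Our approach is to follow \emph{chains} of bundles, in which each bundle shares one paper with the next. We show that crossing a bundle acts on functions of the hidden standing as a weighted integration operator, which depends on the graders only through their noise matrix. The main technical result is that the moments of this operator and its adjoint determine the weight up to reflection. Several ingredients have precedents. Reading iterated integral operators off counts of acyclic patterns is the method of moments of \citet{BCL11} for random graphs. The algebra of iterated integrals goes back to \citet{C58}, and \citet{PSS19} recover polynomial paths from a third-order tensor of such integrals; our invertible case is a problem of the same shape for a different tensor. Our use of L\"uroth's theorem follows the literature on the polynomial moment problem \citep{PM09}.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:chains} introduces chains and shows what they determine. Section~\ref{sec:finite} treats finite exams and the limits of calibration, and Section~\ref{sec:open} lists open problems. The algebraic part of the proof and a lemma on random bundle graphs are in the appendices.

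\section{Preliminaries}\label{sec:prelim}
There are $n$ students, and we identify each with her exam paper. The bundle size $k\geq 2$ is fixed, and $[k]=\{1,\dots,k\}$. For functions on $[0,1]$ we write $\ip{f}=\int_0^1 f(x)\ud x$ and $\ip{f,g}=\ip{fg}$. The norm of a vector or matrix is its largest entry in absolute value.

\subsection{Forming the bundles}\label{subsec:bundles}
A \emph{bundle} is a set of $k$ papers. Each bundle has a grader whose own paper is not in it, and no student grades two bundles. Every paper lies in $r$ bundles, and so gets $r$ \emph{reviews}. The bipartite graph that joins papers to their bundles is the \emph{bundle graph}. It is chosen independently of the characteristics of the students.

\citet{CKV16} take $r=k$ and use the following \emph{random bundle graph}. There is one bundle per student. In each of $k$ rounds, papers are matched to bundles by a perfect matching, chosen uniformly among those that repeat no earlier edge and give nobody her own paper. Our results apply to this graph, and also to designs with $r=2$.

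\subsection{Modelling the graders}\label{subsec:graders}
Student $s$ has a \emph{standing} $X_s$, which is uniform on $[0,1]$, and an \emph{error permutation} $\pi_s$ of $[k]$. The ground truth sorts the papers by increasing standing. As a grader, $s$ puts the $j$-th best paper of her bundle at position $\pi_s(j)$. The pairs $(X_s,\pi_s)$ are independent draws from an unknown distribution, the \emph{population}. Within a pair, any dependence is allowed.\footnote{The theory of \citet{CKV16} takes $X_s$ and $\pi_s$ independent. Their simulated Mallows and realistic populations have dependence and are covered here. Their random utility graders, whose errors depend on the cardinal qualities of the papers, are not.} We observe only the bundle graph and the submitted rankings.

The noise matrix $P$ has entries $p_{i,j}=\Pr[\pi_s(j)=i]$. It is doubly stochastic, and by Birkhoff's theorem every doubly stochastic matrix arises in this way.

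One ambiguity is built into the model. If we replace $X_s$ by $1-X_s$ and $\pi_s(j)$ by $\pi_s(k+1-j)$ for all students, no submitted ranking changes. The new noise matrix $P^{\rev}$ is $P$ with its columns in reverse order. We call $P$ \emph{oriented} if $P\neq P^{\rev}$. To choose between the two, we use the expected Spearman correlation
\[
\rho(P)=\frac{12}{k(k^2-1)}\sum_{i,j}\Big(i-\frac{k+1}{2}\Big)\Big(j-\frac{k+1}{2}\Big)p_{i,j},
\]
and say that the graders are \emph{better than random} if $\rho(P)>0$. Since $\rho(P^{\rev})=-\rho(P)$, their noise matrix is then oriented.

\subsection{Scores and aggregation rules}\label{subsec:rules}
A paper of standing $x$ is the $j$-th best in its bundle with probability $b_j(x)=\binom{k-1}{j-1}x^{j-1}(1-x)^{k-j}$. These polynomials form a basis of the polynomials of degree less than $k$. A \emph{scoring vector} $u\in\RR^k$ awards $u_i$ points for position $i$. The expected score of the paper in one review is
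\[
q_u(x)=\sum_{i,j}u_i\,p_{i,j}\,b_j(x).
\]
Let $H$ be the space of scoring vectors whose entries sum to zero. As $\ip{b_j}=1/k$, we have $\ip{q_u}=0$ for $u\in H$. The polynomials $q_u$ with $u\in H$ determine $P$, because its column sums are known. Passing to $P^{\rev}$ replaces $q_u(x)$ by $q_u(1-x)$. We call a function $f$ \emph{mirror-symmetric} if $f(x)=f(1-x)$. Thus $P$ is oriented exactly when some $q_u$ with $u\in H$ is not mirror-symmetric.

The type $\sigma$ of a paper is the sorted list of its $r$ positions. In an infinite class, a paper of standing $x$ gets type $\sigma$ with probability $\theta_\sigma(x)=N(\sigma)\prod_{t=1}^r\sum_j p_{\sigma_t,j}b_j(x)$, where $N(\sigma)$ counts the rearrangements of $\sigma$. A \emph{type-ordering rule} sorts the papers by an ordering $\succ$ of the types and breaks ties at random. An \emph{objective} is a measurable function $\lambda:[0,1]^2\to[0,1]$ that gives the importance of ordering two standings correctly. Following \citet{CKV16}, the performance of the rule is
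\begin{equation}\label{eq:performance}
\sum_{\sigma\succ\sigma'}W(\sigma,\sigma')+\frac12\sum_\sigma W(\sigma,\sigma),
\quad\text{where}\quad
W(\sigma,\sigma')=\int_0^1\!\!\int_x^1\lambda(x,y)\theta_\sigma(x)\theta_{\sigma'}(y)\ud y\ud x.
\end{equation}
A rule is \emph{optimal for $P$} if it maximizes (\ref{eq:performance}).

\section{Chains of bundles and their theoretical analysis}\label{sec:chains}
A \emph{chain} of length $\ell$ consists of bundles $B_1,\dots,B_\ell$ and distinct papers $z_0,\dots,z_\ell$ with $z_{t-1},z_t\in B_t$. We require that $B_t\cap B_{t+1}=\{z_t\}$, that non-consecutive bundles are disjoint, and that none of the $\ell$ graders has her paper in any of these bundles. A chain uses at most two reviews of any paper. Two chains are \emph{disjoint} if no student takes part in both, as an author or as a grader.

For each $t$, select one of $z_{t-1}$ and $z_t$, together with a position $i_t$. The probability that, for all $t$, the selected paper is put at position $i_t$ in $B_t$ is a \emph{chain statistic}. It can be estimated by counting, with no knowledge of the ground truth.

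\subsection{An operator description of chains}\label{subsec:framework}
Chain statistics involve two papers of each bundle, whereas the noise matrix describes one paper at a time. Nevertheless, they depend on the noise matrix alone.

\begin{lemma}\label{lem:kernel}
Given that two specified papers of a bundle have standings $x\neq y$, the expected score of the first under $u\in\RR^k$ is
\begin{equation}\label{eq:kernel}
q_u(x)+\frac{q_u'(x)}{k-1}\big(\mathbf{1}[y<x]-x\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi(t_1,\dots,t_{k-1})$ be the expected score of a paper if the other papers of its bundle are better than it independently with probabilities $t_1,\dots,t_{k-1}$. This function is symmetric and is affine in each variable. We have $q_u(x)=\Psi(x,\dots,x)$, and hence $q_u'(x)=(k-1)\,\partial_1\Psi(x,\dots,x)$. The expectation we want is $\Psi(\mathbf{1}[y<x],x,\dots,x)$, which equals (\ref{eq:kernel}).
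\end{proof}

For a polynomial $q$, define two operators by
\[
(S_qf)(x)=q'(x)\int_0^x\big(f(y)-\ip{f}\big)\ud y,
\qquad
J_qf=\text{the primitive of $fq'$ that has mean zero}.
\]
The integral in $S_qf$ vanishes at $0$ and at $1$, so integration by parts gives
\begin{equation}\label{eq:adjoint}
\ip{g,S_qf}=-\ip{J_qg,f}.
\end{equation}
The integral operator with kernel (\ref{eq:kernel}) is $A_uf=\ip{f}q_u+S_{q_u}f/(k-1)$. Let $A_u^*$ be its adjoint.

Now score the selected paper of each $B_t$ by a vector $u^t$. Given the standings of $z_0,\dots,z_\ell$, these scores are independent, since they involve different graders and different remaining papers. Integrating out the standings of $z_\ell,\dots,z_1$ in turn, we get
\begin{equation}\label{eq:chain}
\EE[\text{product of the $\ell$ scores}\mid X_{z_0}=x]=(O_1O_2\cdots O_\ell 1)(x),
\end{equation}
where $O_t=A_{u^t}$ if $z_{t-1}$ is selected and $O_t=A_{u^t}^*$ if $z_t$ is selected. Taking unit vectors and integrating over $x$ shows that each chain statistic is a polynomial in the entries of $P$. We write $\Phi_L(P)$ for the vector of all chain statistics of length at most $L$. Clearly, $\Phi_L(P)=\Phi_L(P^{\rev})$.

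A \emph{word} $\omega$ is a finite, possibly empty, product of $S_q$ and $J_q$. We call the numbers $\ip{\omega 1}$ the \emph{moments} of $q$, and denote by $V_q$ the span of the polynomials $\omega 1$. Let $\Pi$ be the operator that maps $f$ to the constant $\ip{f}$. Then
\begin{equation}\label{eq:convert}
S_{q_u}=(k-1)A_u(I-\Pi)\qquad\text{and}\qquad J_{q_u}=-(k-1)(I-\Pi)A_u^*.
\end{equation}
Also, $\ip{O\Pi O'1}=\ip{O1}\ip{O'1}$ for any operators $O,O'$. By (\ref{eq:chain}), therefore, \emph{each moment of $q_u$ is a polynomial in the chain statistics, with coefficients that do not depend on $P$.}

\subsection{Computing an invertible noise matrix}\label{subsec:invertible}
Suppose that $P$ is invertible.\footnote{This holds for the four matrices of \citet{CKV16}. Three of them become strictly diagonally dominant when $0.1$ is subtracted from every entry, which suffices because a null vector of a doubly stochastic matrix has sum zero. The remaining one, $P_{2015}$, is $1/136$ times an integer matrix whose determinant is non-zero modulo $3$.} Then $u\mapsto q_u$ is a bijection from $H$ to the mean-zero polynomials of degree less than $k$. Take a chain of length three and $u,v,w\in H$. Score $z_1$ by $u$ in $B_1$, score $z_1$ by $v$ in $B_2$, and score $z_2$ by $w$ in $B_3$. Let $G(u,v)$ be the expected product of the first two scores, and let $T(u,v,w)$ be $k-1$ times the expected product of all three. By (\ref{eq:adjoint}) and (\ref{eq:chain}),
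\begin{equation}\label{eq:GT}
G(u,v)=\ip{q_u,q_v},\qquad T(u,v,w)=\ip{q_u,S_{q_v}q_w}=-\ip{J_{q_v}q_u,q_w}.
\end{equation}

Our plan is to find a scoring vector whose expected score is linear in the standing. For perfect graders, this is the centred Borda vector. For such a vector $J$ is plain integration, and by integrating repeatedly we reach a known polynomial of every degree. So let $\beta_0=1$, and let $\beta_{j+1}$ be the mean-zero primitive of $\beta_j$. These are scaled Bernoulli polynomials, with $\beta_1=x-1/2$. Let $Z$ be the invertible matrix whose rows express $\beta_0,\dots,\beta_{k-1}$ in the basis $b_1,\dots,b_k$.

\begin{algorithm}[h]
Find $v_1\in H$ with $G(v_1,v_1)=1/12$ and $T(u,v_1,w)+T(w,v_1,u)=0$ for all $u,w\in H$\;
For $j=1,\dots,k-2$, find $v_{j+1}\in H$ with $G(v_{j+1},w)=-T(v_j,v_1,w)$ for all $w\in H$\;
Return $Y^{-1}Z$, where $Y$ has rows $(1,\dots,1),v_1,\dots,v_{k-1}$\;
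\caption{Computing the noise matrix from chains of length three}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:invertible}
If $P$ is invertible, the first step of Algorithm~\ref{alg:main} has exactly two solutions $\pm v_1$. The algorithm returns $P$ for one of them and $P^{\rev}$ for the other.
\end{theorem}

\begin{proof}
Put $Q_u(x)=\int_0^xq_u$. As $u$ ranges over $H$, this ranges over all polynomials of degree at most $k$ that vanish at $0$ and $1$. By (\ref{eq:GT}),
\[
T(u,v,w)+T(w,v,u)=\ip{q_v'\,(Q_uQ_w)'}=-\ip{q_v''\,Q_uQ_w}.
\]
This is zero for all $u,w$ if $q_v''=0$. The choice $Q_u=x(1-x)q_v''$ and $Q_w=x(1-x)$ shows the converse. With the normalization, the first step therefore says that $q_{v_1}=\pm(x-1/2)$.

Suppose that the sign is positive. If $q_{v_j}=\beta_j$ and $j\leq k-2$, then by (\ref{eq:GT}) the second step asks that $\ip{q_{v_{j+1}},q_w}=\ip{\beta_{j+1},q_w}$ for all $w\in H$. As $\beta_{j+1}$ has mean zero and degree less than $k$, the unique solution has $q_{v_{j+1}}=\beta_{j+1}$. Hence $YP=Z$. If the sign is negative, the same argument applies to $P^{\rev}$, which has the same $G$ and $T$.
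\end{proof}

\subsection{Two reviews suffice for noise matrices of any rank}\label{subsec:general}
When $P$ is singular, there may be no scoring vector with a non-constant linear expected score. In the extreme case, all $q_u$ with $u\in H$ are multiples of one polynomial $q$. Longer chains make up for this, because each application of $S_q$ or $J_q$ produces a polynomial of higher degree. The next lemma says that a single polynomial generates enough information to identify itself.

\begin{lemma}\label{lem:rigid}
Let $q$, $\tq$ and $\dot q$ be real polynomials with mean zero, and suppose that neither $q$ nor $\tq$ is mirror-symmetric.
\begin{itemize}
\item[(a)] The space $V_q$ is dense in $L^2[0,1]$.
\item[(b)] If $q$ and $\tq$ have the same moments, then $\tq(x)=q(x)$ or $\tq(x)=q(1-x)$.
\item[(c)] If every moment of $q+t\dot q$ has derivative zero at $t=0$, then $\dot q=0$.
\end{itemize}
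\end{lemma}

The proof is in Appendix~\ref{app:rigid}. Its main step is to invert the two operators. The inverses are differential operators whose difference is multiplication by $(1/q')'$. So the moments determine the algebraic relation between $q$ and $(1/q')'$, and this relation fixes $x$ up to an affine change.

\begin{theorem}\label{thm:main}
For every $k$ there is an $L$ with the following properties.
\begin{itemize}
\item[(a)] If $P$ and $\tP$ are oriented noise matrices and $\Phi_L(P)=\Phi_L(\tP)$, then $\tP=P$ or $\tP=P^{\rev}$.
\item[(b)] For every $\gamma>0$ there is a constant $C$ such that $\|P-\tP\|\leq C\,\|\Phi_L(P)-\Phi_L(\tP)\|$ for all noise matrices with $\rho(P),\rho(\tP)\geq\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\varphi$ range over all chain statistics. Consider the ideal generated by the polynomials $\varphi(P)-\varphi(\tP)$ in the entries of $P$ and $\tP$, and the ideal generated by the directional derivatives $\nabla\varphi(P)\cdot\Delta$ in the entries of $P$ and $\Delta$. By Hilbert's basis theorem, there is an $L$ such that the statistics of length at most $L$ generate both.

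In (a), all chain statistics then agree, so $q_u$ and its counterpart $\tq_u$ have the same moments for every $u\in H$. By Lemma~\ref{lem:rigid}(b), every $u\in H$ satisfies one of four conditions: $q_u$ is mirror-symmetric, $\tq_u$ is mirror-symmetric, $\tq_u(x)=q_u(x)$, or $\tq_u(x)=q_u(1-x)$. Each condition defines a subspace of $H$, and the first two subspaces are proper. A real vector space is not a finite union of proper subspaces. So one of the last two conditions holds on all of $H$, which proves (a).

Next, let $P$ be oriented, let $\Delta$ have zero row and column sums, and suppose that the derivative of $\Phi_L$ at $P$ in direction $\Delta$ is zero. The same is then true of every chain statistic, and so of every moment of every $q_u$. Lemma~\ref{lem:rigid}(c) gives $\sum_{i,j}u_i\Delta_{i,j}b_j=0$ for all $u$ outside a proper subspace of $H$, and hence for all $u\in H$. As the column sums are zero, $\Delta=0$.

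If (b) fails, there are $P_t\neq\tP_t$ in the compact set $\{\rho\geq\gamma\}$ with $\|\Phi_L(P_t)-\Phi_L(\tP_t)\|=o(\|P_t-\tP_t\|)$. Along a subsequence, $P_t$ and $\tP_t$ converge, and $(P_t-\tP_t)/\|P_t-\tP_t\|$ converges to some $\Delta\neq0$. By (a) and the sign of $\rho$, the first two limits are the same matrix $P$. By Taylor's theorem, the derivative of $\Phi_L$ at $P$ in direction $\Delta$ is zero, a contradiction.
\end{proof}

\subsection{Recovering the whole population}\label{subsec:population}
A field experiment reveals more than the noise matrix. It shows the entire error permutation of each grader, next to her performance in the exam. To recover the distribution of this pair, we use a \emph{star} of length $\ell$. This is a bundle $B$ together with $k+1$ disjoint chains of length $\ell$, whose initial papers $z_0$ are the $k$ papers of $B$ and the paper of its grader. A star, too, uses at most two reviews of any paper.

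\begin{theorem}\label{thm:population}
If two better-than-random populations induce the same distribution of rankings on stars of every length, then they are equal.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, they have the same noise matrix $P$. Fix $u\in H$ such that $q=q_u$ is not mirror-symmetric. By (\ref{eq:chain}) and (\ref{eq:convert}), for each $f\in V_q$ there is a function $R_f$ of the rankings on a sufficiently long chain with $\EE[R_f\mid X_{z_0}]=f(X_{z_0})$. It can be chosen using $P$ only.

Let $s$ be the grader of $B$, and let $\xi_i$ be the standing of the paper that she puts at position $i$. Given $f_0,\dots,f_k\in V_q$, evaluate $R_{f_0}$ on the chain that starts at $s$, and $R_{f_i}$ on the chain that starts at the paper in position $i$. Given the standings of their initial papers, the rankings on the chains are independent of each other and of $\pi_s$. So the expected product of these $k+1$ values is
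\[
\EE\big[f_0(X_s)f_1(\xi_1)\cdots f_k(\xi_k)\big],
\]
and this number is the same for both populations. On the region $\xi_{\tau(1)}<\dots<\xi_{\tau(k)}$, the vector $(X_s,\xi_1,\dots,\xi_k)$ has the bounded density $k!\Pr[\pi_s=\tau\mid X_s=x]$. By Lemma~\ref{lem:rigid}(a), the products of elements of $V_q$ span a dense subspace of $L^2([0,1]^{k+1})$. Hence the two densities agree almost everywhere, and the populations are equal.
\end{proof}

\section{Calibration from a single exam}\label{sec:finite}
We now replace exact probabilities by the frequencies observed in one exam, and then show that less information would not do.

\subsection{On the accuracy of the estimated noise matrix}\label{subsec:accuracy}
All we need from the bundle graph is a supply of disjoint chains of length $L$. With probability $1-\bigO(1/n)$, the random bundle graph has $\Omega(n)$ of them, and they can be picked greedily; see Appendix~\ref{app:graph}. For a design with two reviews per paper, take two copies of a $k$-regular graph of girth greater than $L$. Let the nodes be the bundles and the edges be the papers, and let the bundles of each copy be graded by distinct authors from the other. Every path on $L$ nodes gives a chain, and each chain shares students with $\bigO(1)$ others. So here too there are $\Omega(n)$ disjoint chains.

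Given $N$ disjoint chains, let $\hat\Phi$ be the vector of empirical frequencies, on these chains and their initial segments, of the events that define $\Phi_L$. For a given $\gamma>0$, let $\hat P$ minimize $\|\Phi_L(\cdot)-\hat\Phi\|$ over the noise matrices with $\rho\geq\gamma$. The size of this minimization problem does not depend on $n$.

\begin{theorem}\label{thm:finite}
There are $C,c>0$, depending only on $k$ and $\gamma$, such that for every population with $\rho(P)\geq\gamma$ and every $\eta>0$,
\[
\Pr\big[\|\hat P-P\|>\eta\big]\leq Ce^{-cN\eta^2}.
\]
Moreover, for each such $P$, each number of reviews and each objective, there is a $c'>0$ such that, with probability at least $1-Ce^{-c'N}$, every type-ordering rule that is optimal for $\hat P$ is optimal for $P$.
\end{theorem}

\begin{proof}
Each coordinate of $\hat\Phi$ is an average of $N$ independent indicators, whose mean is the corresponding coordinate of $\Phi_L(P)$. By the choice of $\hat P$, we have $\|\Phi_L(\hat P)-\Phi_L(P)\|\leq2\|\hat\Phi-\Phi_L(P)\|$. The first claim follows from Theorem~\ref{thm:main}(b), Hoeffding's inequality and a union bound.

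There are finitely many type-ordering rules, and the performance (\ref{eq:performance}) of each is continuous in the noise matrix. So there is an $\eta>0$ such that all rules that are suboptimal for $P$ stay suboptimal within distance $\eta$ of $P$. Apply the first claim with this $\eta$.
\end{proof}

With $N=\Omega(n)$, the error is $\bigO(n^{-1/2})$. No method has a better order, since even an observer who sees $\pi_1,\dots,\pi_n$ has to estimate $p_{1,1}$ from $n$ Bernoulli trials.

If $P$ is invertible and $\rho(P)>0$, we can instead run Algorithm~\ref{alg:main} on the empirical versions of $G$ and $T$, and $\gamma$ need not be known. In the first step, we take $v_1$ along a least singular vector of the linear map that sends $v$ to the symmetric part of $T(\cdot,v,\cdot)$. The exact map has a one-dimensional kernel, $G$ is positive definite on $H$, and $Y$ is invertible. Hence, near the exact data and up to the sign of $v_1$, every step is a smooth function of its input. We choose the sign that makes $\rho$ positive and project the output onto the doubly stochastic matrices. Both conclusions of Theorem~\ref{thm:finite} then hold with chains of length three and with constants that depend on $P$.

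\subsection{The limits of calibration}\label{subsec:limits}
One review per paper is not enough. The bundles are then disjoint, and if errors are independent of standings, the submitted rankings are independent and uniformly random for every $P$. A more tempting shortcut is to ignore how the bundles overlap and use only the frequencies of the types. This fails as well.

\begin{theorem}\label{thm:types}
For $k=4$, there are two better-than-random noise matrices such that, for every number $r$ of reviews, they induce the same distribution of types, and for some objective no type-ordering rule is optimal for both.
\end{theorem}

\begin{proof}
Let
\[
P=\frac1{10}\begin{bmatrix}2&5&0&3\\2&5&0&3\\3&0&5&2\\3&0&5&2\end{bmatrix}
\qquad\text{and}\qquad
\tP=\frac1{10}\begin{bmatrix}3&3&2&2\\3&3&2&2\\2&2&3&3\\2&2&3&3\end{bmatrix}.
\]
We have $\rho(P)=2/25$ and $\rho(\tP)=8/25$. Put $y=2x-1$ and $\chi(y)=3y-4y^3$. Under $P$, a paper of standing $x$ gets each of the positions $1,2$ with probability $1/4-\chi(y)/20$, and each of the positions $3,4$ with probability $1/4+\chi(y)/20$. Under $\tP$, the same holds with $\chi(y/2)$ in place of $\chi(y)$.

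For $t\in(-1,1)$, the equation $\chi(y)=t$ has three roots $y_1<y_2<y_3$ in $(-1,1)$. Their sum is zero, $y_2$ increases with $t$, and the other two decrease. So, for $y$ uniform on $[-1,1]$, the density of $\chi(y)$ is $(|y_1'|+|y_2'|+|y_3'|)/2=y_2'(t)$. The equation $\chi(y/2)=t$ has the single root $2y_2$ in $[-1,1]$, so $\chi(y/2)$ also has density $y_2'(t)$. Hence every $\ip{\theta_\sigma}$ is the same for the two matrices.

Now take the objective $\lambda=\mathbf{1}[x\leq\alpha]$, which counts the pairs that involve a paper from the top fraction $\alpha$ of the class. Then $W(\sigma,\sigma')=\alpha\,\theta_\sigma(0)\ip{\theta_{\sigma'}}+\bigO(\alpha^2)$. For small $\alpha$, an optimal rule must sort the types by non-increasing $\theta_\sigma(0)/\ip{\theta_\sigma}$, since otherwise swapping two adjacent types improves it. As $\chi$ is odd, the types $(1,\dots,1)$ and $(4,\dots,4)$ have the same $\ip{\theta_\sigma}$. Their values of $\theta_\sigma(0)$ are $0.2^r$ and $0.3^r$ under $P$, and $0.3^r$ and $0.2^r$ under $\tP$. So the optimal rules order these two types in opposite ways.
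\end{proof}

\section{Open problems and future work}\label{sec:open}
We have shown that, in the noise matrix model, a large exam determines the quantities that a field experiment would measure. Our guarantees are for a fixed bundle size and a growing class, and they leave quantitative questions open. For singular matrices, our proof gives no explicit bound on the chain length $L$ or on the constant in Theorem~\ref{thm:main}. Is a length polynomial in $k$ enough? Algorithm~\ref{alg:main} is explicit, but it loses accuracy when $G$ is ill-conditioned, and we have not tested it on data. It would be useful to know the class size at which a self-calibrated rule starts to beat Borda.

Theorem~\ref{thm:population} gives no rate. Finding the best rate under smoothness assumptions would help in designing rules that trust some graders more than others. Finally, our graders err in a way that depends only on the order of the papers in the bundle. Real graders may confuse papers of similar quality more often. Which models of this behaviour can still be calibrated from two reviews?

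\appendix

\section{Formal analysis of the moments}\label{app:rigid}
Here we prove Lemma~\ref{lem:rigid}. Fix a real polynomial $q$ of degree $d\geq1$ with mean zero, and drop the subscript from $S_q$, $J_q$ and $V_q$. Put
\[
\kappa=(1/q')',\qquad \KK=\RR(q),\qquad \FF=\RR(q,\kappa).
\]
The field $\RR(x)$ is a finite extension of $\KK$, so $\FF=\KK[\kappa]$. Throughout, $h$ denotes a non-zero real polynomial and $X$ is uniform on $[0,1]$. Let $M$ be the set of all quotients $f/h(q)$ with $f\in V$. For a polynomial $f$ we write $F(x)=\int_0^x(f-\ip{f})$, so that $Sf=q'F$.

We use two standard facts. The first is L\"uroth's theorem in its polynomial form: a field between $\RR$ and $\RR(x)$ that contains a non-constant polynomial equals $\RR(w)$ for some polynomial $w$ \citep[Chapter~1]{S00}. The second is that a compactly supported signed measure on $\RR$ is determined by its integrals against polynomials. In particular, two such measures without atoms are equal as soon as they agree on all multiples of one non-zero polynomial.

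To treat parts (b) and (c) together, let $\Lambda$ be either $\RR$ or the ring $\RR[\eps]/(\eps^2)$. In the second case, $\Lambda(x)$ stands for $\RR(x)[\eps]/(\eps^2)$. Let $\tq\in\Lambda[x]$ have mean zero and be non-constant modulo $\eps$. Then $\tq'$ and every $h(\tq)$ are invertible in $\Lambda(x)$. A tilde marks objects defined from $\tq$ by the same formulas as from $q$. A \emph{transfer} from $q$ to $\tq$ is an $\RR$-linear map $U:V\to\Lambda[x]$ with
\[
U1=1,\qquad US=\tilde SU,\qquad UJ=\tilde JU,\qquad \ip{Uf,Ug}=\ip{f,g}\quad\text{for all } f,g\in V.
\]
The identity is a transfer from $q$ to itself.

\begin{lemma}\label{lem:transfer}
The space $V$ is closed under multiplication by $q$, and $M$ is a vector space over $\FF$ that contains $\FF$. Every transfer extends to $M$ by $U(f/h(q))=(Uf)/h(\tq)$. Its restriction to $\FF$ is a ring homomorphism with $Uq=\tq$ and $U\kappa=\tilde\kappa$.
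\end{lemma}

\begin{proof}
We start from the identities
\begin{equation}\label{eq:multiply}
q=J1,\qquad q\,Jf=J(qf+Jf)+\ip{q,Jf},\qquad q\,Sf=S\big(qf-\ip{f}q+Sf\big).
\end{equation}
The two sides of the second have the same derivative and the same mean. In the third, the argument of $S$ on the right is $(qF)'$, and $qF$ vanishes at $0$ and $1$. The same identities hold for $\tq$. They show that the set of $f\in V$ with $qf\in V$ and $U(qf)=\tq\,Uf$ is a subspace that contains $1$ and is closed under $S$ and $J$. So it is all of $V$. Hence $M$ is a vector space over $\KK$, the extension of $U$ is well defined, and $U(\varphi(q)f)=\varphi(\tq)Uf$ for all $f\in M$ and all real rational functions $\varphi$.

Next we show that each of $JV$ and $SV$ spans $M$ over $\KK$. The operator $J$ raises the degree of every non-zero polynomial by exactly $d$, and $S$ does so for every non-constant polynomial. The set of degrees that occur in $V$ is therefore closed under adding $d$, and all but at most $d+1$ of them occur in both $JV$ and $SV$. Cancelling leading terms shows that these two subspaces have finite codimension in $V$. So, for $f\in V$, the polynomials $f,qf,q^2f,\dots$ are linearly dependent modulo $JV$. This gives an $h$ with $h(q)f\in JV$. The same holds for $SV$.

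Now define $D_1f=f'/q'$ and $D_2f=(f/q')'$. For $f\in V$ we have
\[
D_1Jf=f\qquad\text{and}\qquad D_2Sf=f-\ip{f}.
\]
Thus $D_1$ maps $JV$ into $V$ and satisfies $UD_1=\tilde D_1U$ there, and likewise for $D_2$ on $SV$. Both operators obey the rule $D_i(\varphi(q)f)=\varphi'(q)f+\varphi(q)D_if$ for rational $\varphi$, as do their counterparts for $\tq$. By the previous paragraph, $D_1$ and $D_2$ therefore map all of $M$ into $M$, and $UD_i=\tilde D_iU$ on $M$.

Since $D_2f-D_1f=\kappa f$, we conclude that $\kappa M\subseteq M$ and $U(\kappa f)=\tilde\kappa\,Uf$. As $1\in M$, the space $M$ contains $\FF=\KK[\kappa]$, and $U$ maps $\sum_j\varphi_j(q)\kappa^j$ to $\sum_j\varphi_j(\tq)\tilde\kappa^j$. This map is multiplicative.
\end{proof}

The field $\FF$ can be smaller than $\RR(x)$, but only in one way.

\begin{lemma}\label{lem:field}
We have $\FF=\RR(w)$, where $w=(x-c)^m$ for some real $c$ and integer $m\geq1$. Moreover, $q=g(w)$ for a real polynomial $g$.
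\end{lemma}

\begin{proof}
By L\"uroth's theorem, $\FF=\RR(w)$ for a polynomial $w$, of degree $m$ say. Write $q=g(w)$. A finite pole of $g$ would give a complex pole of $q$, so $g$ is a polynomial. The case $m=1$ is clear, so let $m\geq2$. From
\[
\kappa=-\frac{g''(w)}{g'(w)^2}-\frac{1}{g'(w)}\cdot\frac{w''}{(w')^2}
\]
we get $w''/(w')^2=\varphi(w)$ for a real rational function $\varphi$. The left side is non-zero, vanishes at infinity, and has degree at most $2m-2$ as a rational function. The right side has degree $m\deg\varphi$. So $\deg\varphi=1$, and $\varphi(t)=a/(t-b)$ with $a,b$ real. That is,
\[
\frac{w''}{w'}=\frac{a\,w'}{w-b}.
\]
The left side has a pole at every complex zero of $w'$, so every such zero is a root of $w-b$. If $w-b$ has $j$ distinct roots, then $w'$ has exactly $m-j$ zeros among them, counted with multiplicity. Hence $j=1$, and $w-b$ is a constant multiple of $(x-c)^m$ with $c$ real.
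\end{proof}

We record two consequences. First, $\RR[w]$ is spanned over $\RR[q]$ by finitely many powers of $w$, so a common denominator gives
\begin{equation}\label{eq:clear}
\text{for every $f\in M$ there is an $h$ with } h(q)f\,\RR[w]\subseteq V.
\end{equation}
Second, if $f\in\RR[w]$, then $F-F(c)\in(x-c)\RR[w]$, while $q'\in(x-c)^{m-1}\RR[w]$. Therefore
\begin{equation}\label{eq:centre}
Sf-F(c)\,q'\in\RR[w]\qquad\text{for all } f\in\RR[w].
\end{equation}
From now on $q$ is not mirror-symmetric, and so neither is $w$.

\begin{proof}[Proof of Lemma~\ref{lem:rigid}(a)]
Let $\psi\in L^2[0,1]$ be orthogonal to $V$. By (\ref{eq:clear}), $h(q)\RR[w]\subseteq V$ for some $h$. If $w$ is injective on $[0,1]$, then $\RR[w]$ is dense in $L^2[0,1]$. So $h(q)\psi=0$, and $\psi=0$ almost everywhere.

Otherwise $m$ is even and $0<c<1$, with $c\neq1/2$. The images under $w$ of the uniform distributions on $[0,c]$ and on $[c,1]$ have no atoms and have different supports. So some $f\in h(q)\RR[w]$ has different averages on these two intervals, which means that $F(c)\neq0$. By (\ref{eq:centre}), $q'\in M$. By (\ref{eq:clear}), after changing $h$, the space $V$ contains both $h(q)\RR[w]$ and $h(q)q'\,\RR[w]$.

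Extend $h(q)\psi$ by zero to the real line, and split it into an even part $\psi_0$ and an odd part $\psi_1$ about the point $c$. About this point, $w$ is even and $q'$ is odd. So $\psi_0$ and $q'\psi_1$ are compactly supported even functions that are orthogonal to $\RR[w]$. As $w$ is injective on $[c,\infty)$, both vanish. Hence $\psi=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}(b)]
By (\ref{eq:adjoint}), each inner product $\ip{\omega_11,\omega_21}$ is a moment up to sign. So a linear combination of the polynomials $\omega1$ has the same $L^2$ norm as the corresponding combination of the $\tilde\omega1$. Hence $U(\omega1)=\tilde\omega1$ defines a transfer, with $\Lambda=\RR$. By Lemmas~\ref{lem:transfer} and~\ref{lem:field}, it gives an isomorphism from $\FF=\RR(w)$ onto $\tilde\FF=\RR(\tilde w)$, where $\tilde w=(x-\tilde c)^{\tilde m}$.

The element $\hat w=Uw$ generates $\tilde\FF$, so it is a fractional linear function of $\tilde w$. It has no complex pole, because $g(\hat w)=\tq$ has none. Thus $\hat w=a\tilde w+b$ with $a,b$ real and $a\neq0$. It is not mirror-symmetric, since $\tq$ is not. Choose $h$ with $h(q)\RR[w]\subseteq V$. For every multiple $\varphi$ of the polynomial $h\circ g$, we have $\varphi(w)\in V$, and so $\ip{\varphi(w)}=\ip{\varphi(\hat w)}$. It follows that $w(X)$ and $\hat w(X)$ have the same distribution.

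The support of this distribution is an interval. As $w$ has at most one critical value, some endpoint $e$ of the interval is not a critical value of $w$. The mass within distance $t$ of $e$ is then $\bigO(t)$. So $\hat w$ does not take the value $e$ at a critical point in $[0,1]$ either, as that would make this mass $\Omega(\sqrt t)$. Since $e$ is an extreme value, each of $w$ and $\hat w$ can take it on $[0,1]$ only at $0$ or $1$. Neither takes it at both points: $(-c)^m=(1-c)^m$ forces $m$ to be even and $c=1/2$, which is the mirror-symmetric case.

After replacing $x$ by $1-x$ in one or both polynomials, we may assume that both take the value $e$ only at $0$. For small $t>0$, both $|w(t)-e|$ and $|\hat w(t)-e|$ are then the $t$-quantile of $|w(X)-e|$, and $w(t)$ and $\hat w(t)$ lie on the same side of $e$. So the two polynomials coincide. Undoing the replacements and applying $g$ gives $\tq(x)=q(x)$ or $\tq(x)=q(1-x)$.
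\end{proof}

When $q(0)\neq q(1)$, part (c) can also be deduced from known results on the polynomial moment problem; see \citet{PM09}. The following argument covers all cases.

\begin{proof}[Proof of Lemma~\ref{lem:rigid}(c)]
Let $\Lambda=\RR[\eps]/(\eps^2)$ and $\tq=q+\eps\dot q$. The hypothesis says that $q$ and $\tq$ have the same moments in $\Lambda$, so $\ip{\tilde\omega_11,\tilde\omega_21}=\ip{\omega_11,\omega_21}$ for all words. Suppose that a real combination of the $\omega1$ is zero. The corresponding combination of the $\tilde\omega1$ is then $\eps\psi$ for a real polynomial $\psi$ that is orthogonal to $V$. By part (a), $\psi=0$. Hence $U(\omega1)=\tilde\omega1$ defines a transfer.

Write $Uf=f+\eps\,\delta f$ for $f\in M$. By Lemma~\ref{lem:transfer}, $\delta$ is an $\RR$-linear derivation from $\FF$ to $\RR(x)$ with $\delta q=\dot q$. Put $v=\dot q/q'$. The derivation $f\mapsto vf'$ agrees with $\delta$ on $\KK$. A derivation extends uniquely to an algebraic extension in characteristic zero, so
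\begin{equation}\label{eq:derivation}
\delta f=vf'\qquad\text{for all } f\in\FF.
\end{equation}
On the other hand, $U\kappa=\tilde\kappa$ and $\dot q=vq'$ give
\[
\delta\kappa=-\Big(\frac{\dot q'}{(q')^2}\Big)'=-\Big(\frac{v'}{q'}-v\kappa\Big)'=v\kappa'-\frac{v''}{q'}.
\]
Comparing with (\ref{eq:derivation}), we get $v''=0$.

For every polynomial $\varphi$ we have $\varphi(q)\in V$, and $U$ preserves means. So
\[
0=\ip{v\,(\varphi(q))'}=v(1)\varphi(q(1))-v(0)\varphi(q(0))-v'\,\ip{\varphi(q)}.
\]
The distribution of $q(X)$ has no atoms, so $v'=0$. Thus $v$ is a constant.

Finally, the functionals $\varphi\mapsto\int_0^1\varphi(q)$ and $\varphi\mapsto\int_0^c\varphi(q)$ are given by compactly supported measures without atoms. So evaluation at $q(0)$ is not a linear combination of them, and there is an $f=\varphi(q)$ with $\ip{f}=0$, $F(c)=0$ and $f(0)\neq0$. From $US=\tilde SU$ we compute
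\[
\delta(Sf)=\dot q'F+q'\int_0^xvf'=vq''F+vq'\big(f-f(0)\big)=v(Sf)'-vf(0)q'.
\]
But $Sf\in\FF$ by (\ref{eq:centre}), so (\ref{eq:derivation}) gives $\delta(Sf)=v(Sf)'$. Hence $v=0$, and $\dot q=0$.
\end{proof}

\section{Chains in random bundle graphs}\label{app:graph}
\begin{lemma}\label{lem:graph}
For fixed $k$ and $L$, the random bundle graph contains $\Omega(n)$ disjoint chains of length $L$ with probability $1-\bigO(1/n)$.
\end{lemma}

\begin{proof}
We use a standard switching argument. In each round, at most $k$ edges at each node are forbidden. Condition on the matching of that round containing $t$ given edges, and consider a further allowed edge $ab$ disjoint from them. In any such matching that contains $ab$, at least $n-t-1-2k$ other edges $a'b'$ can be used to replace $ab,a'b'$ by $ab',a'b$. The new matching determines the old one. So $ab$ is present with conditional probability at most $1/(n-t-2k)$. Consequently, for fixed $t$, any $t$ given edges all belong to the bundle graph with probability $\bigO(n^{-t})$.

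Add to the graph the $n$ edges that join each student's paper to the bundle she grades. A cycle of length $2j$ with $i$ added edges can be chosen in $\bigO(n^{2j-i})$ ways, and it needs $2j-i$ random edges. So the expected number of cycles of any fixed length is $\bigO(1)$. The degrees are bounded. By Markov's inequality, with probability $1-\bigO(1/n)$, at least $n/2$ bundles have a neighbourhood of radius $2L+2$ that is a tree.

From such a bundle, follow a path of original edges through $L$ bundles, and choose $z_0$ and $z_L$ among the unused papers of the first and the last. The result is a chain, because any forbidden overlap would close a cycle. Each chain shares students with $\bigO(1)$ others, so a greedy choice gives $\Omega(n)$ disjoint chains.
\end{proof}

\end{document}
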